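# Age of Information in Energy-Harvesting Satellite Networks: The Exact Law for Overlapping Poisson Contacts and Bounds for Stationary Ergodic Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ground sensor harvests energy units at Poisson rate $\xi$ into a buffer of finite size $B$. At Poisson rate $\mu$ it probes for a satellite, and after a successful probe it sends an update that costs $N$ units. Zhao, Pappas, Jin and Yang computed its mean Age of Information (AoI) when satellites arrive as a Poisson process, there is no fading, and satellites arriving during a contact are ignored.

We extend their theorem in two directions. First, for Poisson satellite arrivals with independent contact times and no fading, we find the Laplace transform of the whole AoI distribution, both in their model and with handover between overlapping satellites. Second, for every stationary ergodic connectivity process independent of the energy arrivals and the attempt clock, we bound the AoI distribution from both sides. Let $\Phi$ be the mean age of an unconstrained sensor that probes at rate $\min\{\xi,\mu\}$. Net of propagation delay, the mean AoI lies between $\Phi$ and
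$$\Phi+\frac N\xi+\frac{\Phi}{B-N}+\frac53\,\Phi^{1/2}(\xi\mu)^{-1/4}.$$
Over this class of processes, none of the three error terms can be lowered in order.

We also show that their mean-field approximation, observed numerically to be an upper bound, is not always one. When $\mu/\xi$ is large and the energy dynamics are fast enough, it lies below the true AoI if the coverage probability is less than $1-1/\sqrt2$.

## I. Introduction

Low Earth orbit (LEO) satellites can collect status updates from sensors that no terrestrial network reaches. These sensors often run on harvested energy and do not know when a satellite is in range. A cheap probe before each transmission avoids spending a whole payload's energy out of coverage.

Probing makes the stored energy depend on past connectivity, which complicates the analysis of the Age of Information (AoI). Zhao, Pappas, Jin and Yang [1] handled this dependence with a semi-Markov model. Their main result, [1, Theorem 1], is a matrix expression for the time-average AoI.

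That result has three limitations. It gives only the mean. It never uses a satellite that comes into range during another contact, so the sensor can be counted as disconnected while a satellite is overhead. It also relies on renewal on-off connectivity, which excludes general fading and deterministic constellations. We remove the first two limitations exactly, and the third up to an explicit error.

### A. Related Work

Without energy constraints, Sinha *et al.* [2] studied the AoI under exponential on and off periods. Lu *et al.* [3] derived the LEO contact model used in [1] and its mean AoI. Gabr and Kishk [4] studied the spatial distribution of the mean peak AoI. Choi [5] analyzed handovers in Walker constellations through a stationary, non-renewal description of the orbits.

With energy harvesting, distributional AoI results are available for queues without intermittent coverage [6], [7]. The papers [8], [9] treat multi-unit payloads and probing in slotted random access. To our knowledge, [1] is the only earlier exact analysis of the system considered here. It also proposes a mean-field approximation, without an error bound, and reports from numerical experiments that the approximation is an upper bound.

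Several of our tools are known. Madadi, Baccelli and de Veciana [10] describe coverage along a path as an M/G/$\infty$ queue, and the busy-period transform of that queue is due to Takács [11]. We obtain the age transform from an auxiliary Poisson clock, a classical device related to the transform equations of [12], and we use block exponentials as in [13]. The bounds use Burke's theorem [14] and Siegmund duality [15].

The output of a finite M/M/1 queue is known to have sub-Poisson asymptotic variance [16], and void probabilities have been compared with Poisson ones for other point processes [17]. We need such a comparison for the transient output of the queue, and we prove it in Lemma 2.

### B. Contributions

All results concern the probing scheme of [1], with Poisson energy arrivals, Poisson attempts and a finite buffer.

- For Poisson contacts without fading, we determine the AoI distribution with and without handover (Theorem 1). The quantity computed in [1, Theorem 1] is the mean in the case without handover.
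- For any stationary ergodic connectivity independent of the sensor's inputs, we bound the AoI from both sides in stochastic order (Theorem 2). The bounds involve no matrices. The coefficient of the recharge time is optimal, and each error term in the resulting estimate of the mean has optimal worst-case order (Proposition 1).
- For Poisson contacts with few short contacts, including the model of [1], we give a two-term expansion for fast energy dynamics (Theorem 3). It identifies the leading error of the mean-field approximation, which can have either sign (Corollary 3).

## II. System Model

This section describes the connectivity, the use of energy and the performance metric.

### A. Network Configuration

Connectivity is a measurable, stationary and ergodic process $q(t)\in[0,1]$ with $\mathbb E q(0)>0$. Given $q$, a probe at time $t$ succeeds with probability $q(t)$, independently of other probes. Fractional values can represent fading. Periodic patterns with a uniform phase are included, as are the ergodic Walker flows of [5].

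The *Poisson contact model* is the following special case. Satellites come into range at the points of a Poisson process of rate $\lambda$, denoted $\lambda_{\rm os}$ in [1]. Their contact times are independent copies of $T_{\rm c}>0$, which has survival function $\bar F$. We assume $\rho=\lambda\mathbb ET_{\rm c}<\infty$. The process $q$ equals $1$ (on) or $0$ (off) according to one of two rules.

- *Single association*, as in [1]: a contact that begins during an on period is ignored.
- *Handover*: the link is on whenever at least one contact is in progress.

Under both rules, exponential off periods of rate $\lambda$ alternate with independent copies of an on period $U$. The off probability is $P_{\rm off}=1/(1+\lambda\mathbb EU)$.

The contact law of [1], [3] is
$$\bar F(t)=\frac1{\varphi}\arccos\frac{\cos\varphi}{\cos(\omega t/2)},\qquad 0\le t\le \frac{2\varphi}{\omega},\tag{1}$$
where $\varphi$ is the Earth-centered half-angle of the visible cap and $\omega$ is the relative angular speed.

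### B. Packet Transmissions

Energy units arrive at Poisson rate $\xi>0$. The buffer content is $E(t)\in\{0,\dots,B\}$, where $1\le N<B<\infty$, and we write $K=B-N$. An attempt clock ticks at Poisson rate $\mu>0$. Each tick carries an independent uniform mark on $[0,1]$, and a tick at time $t$ is *good* if its mark is at most $q(t)$. The arrivals, the marked ticks and $q$ are independent.

A tick is an *attempt* if it finds $E\ge N+1$. An attempt costs one unit for the probe. If the tick is good, the attempt is a *success*: it costs $N$ more units and delivers an update after a fixed delay $3D$.

Let $\mathbf Q_0$ and $\mathbf Q_1$ be the generators of $E$ when $q=0$ and $q=1$. Both have rate $\xi$ from $e$ to $e+1$ for $e<B$. From $e\ge N+1$, $\mathbf Q_0$ has rate $\mu$ to $e-1$, and $\mathbf Q_1$ has rate $\mu$ to $e-N-1$.

Let $\mathbf C$ be $\mathbf Q_1$ with its entries below the diagonal set to zero. It describes the on-state evolution killed at the first success. Since $\mathbf C$ is triangular with a negative diagonal, $e^{\mathbf Ct}$ decays exponentially.

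### C. Performance Metric

Let $A(t)$ be the time since the last success. The AoI is $\Delta(t)=3D+A(t-3D)$.

A run of $B$ arrivals without a tick fills the buffer, whatever its earlier content. Such runs recur in both time directions. Hence the inputs determine a unique two-sided trajectory, and every trajectory started at time $0$ eventually joins it. This trajectory is stationary and ergodic, because $q$ is ergodic and the Poisson inputs are mixing. Writing $A$ for the stationary value of $A(t)$, we have almost surely
$$\bar\Delta=\lim_{T\to\infty}\frac1T\int_0^T\Delta(t)\,dt=3D+\mathbb EA .$$
By stationarity, $A$ also has the law of the time from $0$ to the next success.

Our reference is a sensor that needs no energy and probes at Poisson rate $x$. With $J(a,b)=\int_a^bq(u)\,du$, its stationary age $A_x$ satisfies
$$\mathbb P(A_x>t)=\mathbb Ee^{-xJ(0,t)},\qquad \Phi(x):=\mathbb EA_x=\int_0^\infty\mathbb Ee^{-xJ(0,t)}\,dt.\tag{2}$$
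The function $\Phi$ depends only on the connectivity.

## III. Analysis of the AoI

We first solve the Poisson contact model, then treat general connectivity, and finally examine the mean-field approximation.

### A. On Periods with Overlapping Contacts

For a square matrix $\mathbf G$ with $\sup_{t\ge0}\|e^{\mathbf Gt}\|<\infty$, define
$$\mathbf M(\mathbf G)=\lambda\int_0^\infty e^{\mathbf Gt}\,\mathbb P(U>t)\,dt .$$
Under single association, $\mathbb P(U>t)=\bar F(t)$ and $P_{\rm off}=1/(1+\rho)$. Under handover, $U$ is an M/G/$\infty$ busy period. The following matrix form of Takács's formula avoids computing its law.

**Lemma 1.** *Under handover, $P_{\rm off}=e^{-\rho}$ and*
$$\mathbf I+\mathbf M(\mathbf G)=\Big(\mathbf I-\int_0^\infty e^{\mathbf Gt}\gamma(t)\,dt\Big)^{-1},\qquad \gamma(t)=\lambda\bar F(t)\,e^{-\lambda\int_0^t\bar F(u)du}.\tag{3}$$

*Proof:* See Appendix A. ∎

For the law (1), both rules therefore need only integrals over $[0,2\varphi/\omega]$.

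### B. Distribution of the AoI

For $s\ge0$, put $\mathbf C_s=\mathbf C-s\mathbf I$ and define $\mathbf R_s$ by
$$\mathbf M\!\left(\begin{bmatrix}\mathbf Q_1&\mathbf I\\ \mathbf 0&\mathbf C_s\end{bmatrix}\right)=\begin{bmatrix}\mathbf M(\mathbf Q_1)&\mathbf R_s\\ \mathbf 0&\mathbf M(\mathbf C_s)\end{bmatrix}.\tag{4}$$
The block exponential is bounded uniformly in $t,s\ge0$, since its upper right block is $\int_0^te^{\mathbf Q_1u}e^{\mathbf C_s(t-u)}du$.

**Theorem 1.** *Consider the Poisson contact model under either rule. There is a unique row vector $\mathbf S^0$ with*
$$\mathbf S^0\big(\mathbf Q_0+\mathbf M(\mathbf Q_1)\mathbf Q_1\big)=\mathbf 0,\qquad \mathbf S^0\mathbf 1=P_{\rm off}.\tag{5}$$
*For every $s\ge0$,*
$$\int_0^\infty e^{-st}\,\mathbb P(A>t)\,dt=\mathbf v_s\big(\mathbf I+\mathbf M(\mathbf C_s)\big)\mathbf 1+\mathbf S^0\mathbf R_s\mathbf 1,\tag{6}$$
*where*
$$\mathbf v_s=\mathbf S^0\big(\mathbf I+\mathbf M(\mathbf Q_1)+\mathbf R_s\mathbf C_s\big)\big(s\mathbf I-\mathbf Q_0-\mathbf M(\mathbf C_s)\mathbf C_s\big)^{-1}.\tag{7}$$
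*In particular, $\bar\Delta-3D$ is finite and equals (6) at $s=0$.*

*Proof:* See Appendix B. ∎

**Corollary 1.** *In the Poisson contact model,*
$$\Phi(x)=\frac{1+P_{\rm off}}x+\frac{P_{\rm off}}{\lambda(1-\mathbb Ee^{-xU})}.\tag{8}$$
*Under handover this becomes*
$$\Phi(x)=\frac1x\left(1+\frac{e^{-\rho}}{\int_0^\infty e^{-xt}\gamma(t)\,dt}\right).\tag{9}$$

*Proof:* Apply the proof of Theorem 1 to a one-state chain with $\mathbf Q_0=\mathbf Q_1=0$ and $\mathbf C=-x$. Put $m=\mathbf M(-x)=\lambda(1-\mathbb Ee^{-xU})/x$. Then $\mathbf R_0=(\lambda\mathbb EU-m)/x$ and $\mathbf v_0=P_{\rm off}(1+m)/(xm)$. Substitution in (6) gives (8), and (3) then gives (9). ∎

For single association, (8) is the known formula of [3] and [1, Corollary 1].

### C. Bounds under General Connectivity

Let $X=E-N\in\{-N,\dots,K\}$. Between successes, and once it is nonnegative, $X$ moves as an M/M/1/$K$ queue with arrival rate $\xi$ and service rate $\mu$. The attempts are the departures of this queue, whose motion does not depend on $q$.

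Fix an integer $k\ge1$. Consider a walk started at $1$ that steps down at rate $\xi$ and up at rate $\mu$. Let $T_k$ be its hitting time of $0$, conditioned on reaching $0$ before $k+1$. With $\vartheta=\frac12|\ln(\xi/\mu)|$, define
$$\nu=\min\{\xi,\mu\},\qquad \nu_k=\sqrt{\xi\mu}\,\frac{\sinh k\vartheta}{\sinh(k+1)\vartheta},\qquad \tau_k=\frac{(k+1)\coth(k+1)\vartheta-k\coth k\vartheta}{|\xi-\mu|}.\tag{10}$$
At $\xi=\mu$ we use the limits $\nu_k=\mu k/(k+1)$ and $\tau_k=(2k+1)/(6\mu)$.

**Lemma 2.** *We have $\mathbb ET_k=\tau_k$. Start an M/M/1/$k$ queue with rates $\xi,\mu$ empty at time $0$. Retain a departure at time $u$ independently with probability $f(u)$, where $f:[0,\infty)\to[0,1]$ is deterministic and measurable. Then*
$$\mathbb P\big(\text{no retained departure in }(0,t]\big)\le\exp\Big(-\nu_k\int_0^t\mathbb P(T_k\le u)f(u)\,du\Big).\tag{11}$$

*Proof:* See Appendix C. ∎

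Because $f$ is arbitrary, the lemma applies to each sample path of $q$. We write $\le_{\rm st}$ for the usual stochastic order.

**Theorem 2.** *Let $q$ be any stationary ergodic connectivity process as in Section II, and let $1\le k\le K$. Let $\Gamma_N$ be a sum of $N$ independent exponential variables of rate $\xi$. Then*
$$A_\nu\ \le_{\rm st}\ A\ \le_{\rm st}\ \Gamma_N+T_k+A_{\nu_k},\tag{12}$$
*where the three summands are independent. Moreover,*
$$\max\Big\{\Phi(\nu),\frac{N+1}{2\xi}\Big\}\ \le\ \bar\Delta-3D\ \le\ \Phi(\nu_k)+\frac N\xi+\tau_k.\tag{13}$$

*Proof:* See Appendix D. ∎

Inequality (12) bounds every tail probability and every increasing penalty of the age. To express both sides of (13) through the single number $\Phi(\nu)$, we use the following property.

**Lemma 3.** *If $0<y<x$, then $\Phi(y)\le(x/y)\Phi(x)$.*

*Proof:* See Appendix E. ∎

**Corollary 2.** *In the setting of Theorem 2, $\bar\Delta$ is finite if and only if $\Phi=\Phi(\nu)$ is finite. In that case*
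$$0\le\bar\Delta-3D-\Phi\le\frac N\xi+\frac\Phi K+\frac53\,\frac{\sqrt\Phi}{(\xi\mu)^{1/4}}.\tag{14}$$
*If also $\xi\ne\mu$, then with $r=\nu/\max\{\xi,\mu\}$,*
$$\bar\Delta-3D-\Phi\le\frac N\xi+r^K\Phi+\frac1{|\xi-\mu|}.\tag{15}$$

*Proof:* Put $r=e^{-2\vartheta}\le1$. By (10),
$$\frac{\nu}{\nu_k}-1=\Big(\sum_{j=1}^kr^{-j}\Big)^{-1}\le\min\{1/k,\,r^k\}.$$
Lemma 3 gives $\Phi(\nu_k)-\Phi\le\Phi\min\{1/k,r^k\}$ when $\Phi<\infty$. Together with (13), this proves the finiteness claim.

Let $g=\sqrt{\xi\mu}$ and $H(z)=z\coth z$. For $z>0$, the inequality $H'(z)\le1$ is equivalent to $1-e^{-2z}\le2z$. The partial fraction expansion of $\coth$ gives
$$H'(z)=4z\sum_{n\ge1}\frac{n^2\pi^2}{(z^2+n^2\pi^2)^2}\le\frac{2z}3.$$
Now $\tau_k=[H((k+1)\vartheta)-H(k\vartheta)]/(\vartheta|\xi-\mu|)$ and $|\xi-\mu|=2g\sinh\vartheta\ge2g\vartheta$. Therefore
$$\tau_k\le\min\Big\{\frac1{|\xi-\mu|},\ \frac{2k+1}{6g}\Big\}.$$
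Taking $k=K$ proves (15).

For (14), take $k=\min\{K,\lceil\sqrt{3g\Phi}\,\rceil\}$. Then
$$\frac\Phi k+\frac{2k+1}{6g}\le\frac\Phi K+\frac2{\sqrt3}\sqrt{\frac\Phi g}+\frac1{2g}.$$
Since $q\le1$, we have $\Phi\ge1/\nu\ge1/g$, so the last term is at most $\frac12\sqrt{\Phi/g}$. Finally, $2/\sqrt3+1/2<5/3$. ∎

The term $N/\xi$ in (14) has the right order, as the lower bound in (13) shows for $q\equiv1$. The next result shows that its coefficient in (13) is optimal, and that the other two terms of (14) also have the right order.

**Proposition 1.**

*(i) Fix $\xi$, $\mu$, $1\le k\le K$ and $\varepsilon\in(0,1)$, and let $N\to\infty$ with $B=N+K$. There are periodic on-off processes, one for each $N$, for which*
$$\bar\Delta-3D-\Phi(\nu_k)-\tau_k\ge(1-\varepsilon)N/\xi-O(1).$$

*(ii) Let $\xi=\mu=1$. There are an absolute constant $c_0>0$ and periodic on-off processes with arbitrarily large $\Phi=\Phi(1)$ such that, for all $N,K\ge1$,*
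$$\bar\Delta-3D-\Phi\ge c_0\big(\sqrt\Phi+\Phi/K\big).$$

*Proof:* See Appendix F. ∎

### D. Accuracy of the Mean-Field Approximation

We return to the Poisson contact model. For the parameters used in [1], a contact typically lasts many recharge times. We describe this regime by replacing $(\xi,\mu)$ with $(c\xi,c\mu)$ and letting $c\to\infty$, with everything else fixed.

Let $\boldsymbol\kappa$ be the stationary distribution of $\mathbf Q_1$. At $c=1$, define
$$a=\frac1\mu+\frac1\xi\sum_{e=0}^{N}(N+1-e)\kappa_e,\qquad w=\frac1\mu+\frac1\xi\Big(1-\frac{\nu_K}\mu\Big).$$
Here $a$ is the mean age under permanent coverage, and $w$ is the mean wait for an attempt after a long outage.

**Theorem 3.** *Consider the Poisson contact model under either rule. Assume $\mathbb P(T_{\rm c}\le t)=O(t^2)$ as $t\to0$, which holds for (1). With rates $(c\xi,c\mu)$ and $c\to\infty$,*
$$\bar\Delta=3D+\frac{P_{\rm off}}\lambda+\frac{a+P_{\rm off}\,w}{c}+O(c^{-2}).\tag{16}$$

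*Proof:* See Appendix G. ∎

The approximation in [1, Theorem 2] is $\bar\Delta_{\rm mf}=3D+\Phi(\mu P_E)$. Here $P_E$ is the stationary probability of $\{E\ge N+1\}$ under the averaged generator $P_{\rm off}\mathbf Q_0+(1-P_{\rm off})\mathbf Q_1$. We use the exact value of $P_E$, which [1] approximates further when $B$ is finite.

**Corollary 3.** *Under the assumptions and scaling of Theorem 3,*
$$\lim_{\mu\to\infty}\ \lim_{c\to\infty}\ c\,\big(\bar\Delta-\bar\Delta_{\rm mf}\big)=\frac N\xi\Big(P_{\rm off}^2-\frac12\Big).\tag{17}$$
*Hence, if $P_{\rm off}>1/\sqrt2$, then for each sufficiently large $\mu$ we have $\bar\Delta_{\rm mf}<\bar\Delta$ for all sufficiently large $c$.*

*Proof:* An on period is at least as long as its first contact, so $\mathbb Ee^{-xU}=O(x^{-2})$. The probability $P_E$ does not depend on $c$. By (8) and (16), the inner limit is
$$a+P_{\rm off}w-\frac{1+P_{\rm off}}{\mu P_E}.\tag{18}$$

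Now let $\mu\to\infty$. Clearly $w\to1/\xi$. In the averaged chain, energy balance equates $\mu P_E(1+N(1-P_{\rm off}))$ with $\xi$ times the probability that the buffer is not full. It is full with probability at most $P_E\le\xi/\mu$. Thus $\mu P_E\to\xi/(1+N(1-P_{\rm off}))$.

Under $\mathbf Q_1$, energy balance gives $\sum_{j>N}\kappa_j\le\xi/\mu$. Balancing the flow across the cut between consecutive levels gives
$$\mu\kappa_j\le\xi\kappa_{j-1}\le\xi^2/\mu\quad(j\ge N+2),\qquad \mu\kappa_{N+1}\le\xi\kappa_e\le\mu\sum_{j>N}\kappa_j\quad(e\le N).$$
Hence $\kappa_e\to1/(N+1)$ for every $e\le N$, and $a\to(N+2)/(2\xi)$. Substituting the three limits in (18) gives (17). ∎

**Remark 1.** The same limit holds if $\mu P_E$ is replaced by the infinite-buffer value $\min\{\mu,\xi/(1+N(1-P_{\rm off}))\}$ of [1]. That paper also suggests subtracting $N/(2\xi)$ from the approximation. In the limit (17), the amount to subtract is $(\frac12-P_{\rm off}^2)N/\xi$, so the two corrections agree only as $P_{\rm off}\to0$.

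## IV. Numerical Results and Discussions

The following numbers are evaluations of (8) and (15), not simulations. We take the geometry of [1] with altitude 800 km and decoding threshold 10 dB. Then $\varphi\approx0.2355$, $\omega\approx9.96\times10^{-4}$ rad/s and $\mathbb ET_{\rm c}\approx372$ s. A constellation of $N_S$ satellites has $\lambda\approx3.70\times10^{-5}N_S$ per second.

Let $\xi=1$ and $\mu=0.2$ per second, $N=10$ and $B=31$. The interval given by Corollary 2 then has width about 11.25 s. Its endpoints are rounded outward below.

| $N_S$ | Rule | $P_{\rm off}$ | Interval containing $\bar\Delta-3D$ (s) |
|---|---|---|---|
| 100 | Single association | 0.421 | [120, 133] |
| 100 | Handover | 0.252 | [74, 86] |
| 200 | Single association | 0.266 | [42, 54] |
| 200 | Handover | 0.064 | [13, 26] |

At both densities, the scalar bounds already separate the two rules. The leading term $P_{\rm off}/\lambda$ in (16) explains the gap. It decays quadratically in the satellite density under single association and exponentially under handover.

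## V. Conclusion

We extended the mean AoI formula of [1] to the full distribution and to handover between overlapping Poisson contacts. For stationary ergodic connectivity, we reduced the mean AoI to one scalar function of the connectivity, up to error terms of optimal worst-case order. We also showed that the mean-field approximation can underestimate the AoI.

Outside the Poisson contact model, our results are bounds and not an exact law. We do not claim that the constant $5/3$ in (14) is optimal. Attempt rates that adapt to the age or to the stored energy are not covered.

## Appendix A: Proof of Lemma 1

Start at an off instant. The number of contacts in progress at time $t$ is Poisson with mean $\lambda\int_0^t\bar F$. The link is therefore off at time $t$ with probability
$$p_0(t)=e^{-\lambda\int_0^t\bar F}=1-\int_0^t\gamma(u)\,du.$$

Put $b(t)=\lambda\mathbb P(U>t)$. Decomposing according to the start of the current on period gives $1-p_0=p_0*b$. Differentiating, we get $b=\gamma+\gamma*b$ almost everywhere.

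Since $\int_0^\infty\gamma=1-e^{-\rho}$, it follows that $\int_0^tb\le(1-e^{-\rho})(1+\int_0^tb)$. So $b$ is integrable, and integrating the identity gives $\lambda\mathbb EU=e^\rho-1$. Hence $P_{\rm off}=e^{-\rho}$.

Finally, multiply the identity by $e^{\mathbf Gt}$ and integrate. With $\hat{\boldsymbol\gamma}=\int_0^\infty e^{\mathbf Gt}\gamma(t)dt$, this gives $\mathbf M(\mathbf G)=\hat{\boldsymbol\gamma}+\hat{\boldsymbol\gamma}\mathbf M(\mathbf G)$. Equivalently, $(\mathbf I-\hat{\boldsymbol\gamma})(\mathbf I+\mathbf M(\mathbf G))=\mathbf I$. ∎

## Appendix B: Proof of Theorem 1

*A balance equation.* Consider a finite chain, jointly stationary with $q$, that has generator $\mathbf G_0$ in off periods and $\mathbf G_1$ in on periods. Let $\mathbf x$ be the row vector of probabilities that the link is off and the chain is in each state.

On periods begin with rate vector $\lambda\mathbf x$, and their lengths are independent of the past. Conditioning on the elapsed on time shows that the corresponding on-state vector is $\mathbf x\mathbf M(\mathbf G_1)$. The marginal law of the chain is constant in time, so
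$$\mathbf x\mathbf G_0+\mathbf x\mathbf M(\mathbf G_1)\mathbf G_1=\mathbf 0.\tag{19}$$

For the energy chain, (19) is (5). The matrix in (5) equals $\mathbf Q_0+\lambda(\mathbb Ee^{\mathbf Q_1U}-\mathbf I)$. This is a generator under which $B$ is reachable from every state. Its left null space is thus one-dimensional, which proves uniqueness.

*The transform for $s>0$.* Add a flag that becomes *fresh* at each success and *stale* at each point of an independent Poisson process of rate $s$. Then
$$\mathbb P(\text{stale})=1-\mathbb Ee^{-sA}=s\int_0^\infty e^{-st}\mathbb P(A>t)\,dt.$$

Represent a law of the pair (energy, flag) by $(\boldsymbol\pi,\mathbf v)$, where $\boldsymbol\pi$ is the energy marginal and $s\mathbf v$ is its stale part. This is an invertible linear change of coordinates, and $\mathbf M$ respects such changes.

In an on period, the stale part evolves under $\mathbf C$ and gains $s(\boldsymbol\pi-s\mathbf v)$ per unit time. Thus $\mathbf v'=\boldsymbol\pi+\mathbf v\mathbf C_s$. In an off period, $\mathbf v'=\boldsymbol\pi+\mathbf v(\mathbf Q_0-s\mathbf I)$. In these coordinates,
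$$\mathbf G_0=\begin{bmatrix}\mathbf Q_0&\mathbf I\\ \mathbf 0&\mathbf Q_0-s\mathbf I\end{bmatrix},\qquad \mathbf G_1=\begin{bmatrix}\mathbf Q_1&\mathbf I\\ \mathbf 0&\mathbf C_s\end{bmatrix}.$$

Write the off-state vector as $(\mathbf S^0,\mathbf v_s)$. By (4), the second block of the on-state vector is $\mathbf S^0\mathbf R_s+\mathbf v_s\mathbf M(\mathbf C_s)$. Summing the entries of the two second blocks gives (6). The second block of (19) reads
$$\mathbf S^0+\mathbf v_s(\mathbf Q_0-s\mathbf I)+\mathbf S^0\mathbf M(\mathbf Q_1)+\big(\mathbf S^0\mathbf R_s+\mathbf v_s\mathbf M(\mathbf C_s)\big)\mathbf C_s=\mathbf 0,$$
which rearranges to (7).

*Invertibility and $s=0$.* The matrix inverted in (7) is $s\mathbf I-\mathbf Q_0+\lambda(\mathbf I-\mathbb Ee^{\mathbf C_sU})$. Its off-diagonal entries are nonpositive. Its row sums are positive for all $s\ge0$, because a success within time $U>0$ has positive probability from every energy level. It is therefore strictly diagonally dominant and invertible.

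As $s\downarrow0$, the right side of (6) converges by dominated convergence and the left side by monotone convergence. ∎

## Appendix C: Proof of Lemma 2

*The transient law.* Let $Y(u)$ be the queue length, and put $F_j(u)=\mathbb P(Y(u)\ge j)$. Then $F_0=1$, $F_{k+1}=0$ and, for $1\le j\le k$,
$$F_j'=\xi(F_{j-1}-F_j)+\mu(F_{j+1}-F_j),\qquad F_j(0)=0.$$
These are the backward equations of the walk that defines $T_k$. Hence $F_j(u)$ is the probability that this walk, started at $j$, hits $0$ by time $u$ and before $k+1$.

Let $\ell_j$ be the Laplace–Stieltjes transform of $F_j$ at $s$. It solves $(s+\xi+\mu)\ell_j=\xi\ell_{j-1}+\mu\ell_{j+1}$ with $\ell_0=1$ and $\ell_{k+1}=0$. Thus
$$\ell_1=\sqrt{\frac\xi\mu}\,\frac{\sinh kz}{\sinh(k+1)z},\qquad\text{where}\quad 2\sqrt{\xi\mu}\cosh z=s+\xi+\mu.$$
At $s=0$ we have $z=\vartheta$ and $dz/ds=1/|\xi-\mu|$. The value and the logarithmic derivative of $\ell_1$ at $s=0$ give $\mu F_1(\infty)=\nu_k$ and $\mathbb ET_k=\tau_k$. The case $\xi=\mu$ follows by continuity. In particular,
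$$\mu F_1(u)=\nu_k\,\mathbb P(T_k\le u).\tag{20}$$

*A departure leaves a stochastically smaller queue.* Let $1\le j<k$. To go from $j+1$ to $0$ by time $u$ without touching $k+1$, the walk must first reach $1$. By translation, this first stage has the probability of going from $j$ to $0$ by time $u$ without touching $k$, which is at most $F_j(u)$. The strong Markov property gives
$$F_{j+1}(u)\le F_j(u)F_1(u).$$
This also holds trivially for $j=0$ and $j=k$. Therefore
$$\big(Y(u)-1\mid Y(u)\ge1\big)\le_{\rm st}Y(u).\tag{21}$$

*The void probability.* Fix $t$. Let $h_u(j)$ be the probability of no retained departure in $(u,t]$ given $Y(u)=j$, and put $\Psi(u)=\mathbb Eh_u(Y(u))>0$.

Two queues driven by the same arrivals and marked ticks stay ordered, and every departure of the smaller one is a departure of the larger one. Hence $h_u(j)$ is nonincreasing in $j$.

Decomposing according to the last retained departure gives, for $0\le v\le t$,
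$$1-\Psi(v)=\int_v^t\mu f(u)\sum_{j\ge1}\mathbb P(Y(u)=j)\,h_u(j-1)\,du.$$
By (21) and the monotonicity of $h_u$, the sum is at least $F_1(u)\Psi(u)$. So $\Psi$ is absolutely continuous, $\Psi'\ge\mu fF_1\Psi$ almost everywhere, and $\Psi(t)=1$. Integrating $(\ln\Psi)'$ over $[0,t]$ and using (20) proves (11). ∎

## Appendix D: Proof of Theorem 2

*Lower bounds.* Every success is a good tick. If $\mu\le\xi$, this already gives $A\ge_{\rm st}A_\mu=A_\nu$.

Suppose $\xi<\mu$. Let $Y$ be the stationary M/M/1 queue, with unlimited room, driven by the same arrivals and ticks. After a run of $B$ arrivals without a tick, $X\le Y$. Arrivals preserve this inequality. At a tick, either $X\le0$ and it stays at most $Y$, or $X\ge1$ and it falls by at least one while $Y$ falls by exactly one. Thus $X\le Y$ at all times, and every attempt is a departure of $Y$.

By Burke's theorem [14], the departures of a stationary M/M/1 queue with $\xi<\mu$ form a Poisson process of rate $\xi$. Here they are independent of $q$ and of the marks. The time since the last good departure therefore has the law of $A_\xi$, and it is at most $A$.

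Next, let $\eta$ be the rate of successes. Markov's inequality gives $\mathbb P(A\le t)\le\eta t$, so
$$\mathbb EA\ge\frac1{2\eta}.\tag{22}$$
Energy balance gives $(N+1)\eta\le\xi$. This completes the lower bound in (13).

*Upper bound.* Let $W$ be the time of the first success after $0$; it has the law of $A$. Let $\sigma$ be the time of the $N$th energy arrival after $0$. It has the law of $\Gamma_N$ and is independent of $q$.

We have $X(0)\ge-N$. Before $W$, the process $X$ does not decrease while it is negative, and it cannot become negative again. Hence $X(\sigma)\ge0$ on the event $W>\sigma$.

At time $\sigma$, start an empty M/M/1/$k$ queue driven by the same inputs. On the event $W>\sigma$, it stays at most $X$ during $[\sigma,W)$, because $k\le K$. So $W$ is no later than its first good departure.

Given $\sigma$ and $q$, the inputs after $\sigma$ are fresh Poisson processes. Apply Lemma 2 with $f(u)=q(\sigma+u)$, taking $T_k$ independent of everything else. With $\mathbb E_T$ denoting the average over $T_k$, Jensen's inequality gives
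$$\mathbb P(W>t\mid\sigma,q)\le\exp\Big(-\nu_k\,\mathbb E_TJ\big((\sigma+T_k)\wedge t,\,t\big)\Big)\le\mathbb E_T\exp\Big(-\nu_kJ\big((\sigma+T_k)\wedge t,\,t\big)\Big).$$
Since $q$ is stationary and independent of $(\sigma,T_k)$, equation (2) shows that the mean of the right side is $\mathbb P(\Gamma_N+T_k+A_{\nu_k}>t)$. This proves (12), and taking means gives the upper bound in (13). ∎

## Appendix E: Proof of Lemma 3

We may assume $\Phi(x)<\infty$. Split $[0,nt]$ into $n$ equal intervals. Convexity and stationarity give $\mathbb Ee^{-(x/n)J(0,nt)}\le\mathbb Ee^{-xJ(0,t)}$. Hence $\Phi(x/n)\le n\Phi(x)$, and since $\Phi$ is nonincreasing, $\Phi(y)<\infty$.

Define
$$\alpha_x=\int_0^\infty e^{-xJ(-t,0)}dt,\qquad\beta_x=\int_0^\infty e^{-xJ(0,t)}dt.$$
Both have mean $\Phi(x)$. By ergodicity, $J(-\infty,0)=J(0,\infty)=\infty$ almost surely. Expanding the square and shifting time by $-t$, we get
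$$\begin{aligned}x\,\mathbb E[q(0)\beta_x^2]&=\int_0^\infty\mathbb E\Big[2xq(0)e^{-2xJ(0,t)}\int_t^\infty e^{-xJ(t,u)}du\Big]dt\\&=\mathbb E\Big[\beta_x\int_0^\infty2xq(-t)e^{-2xJ(-t,0)}dt\Big]=\Phi(x).\end{aligned}$$
The same argument in reversed time gives $x\,\mathbb E[q(0)\alpha_x^2]=\Phi(x)$. Both identities also hold with $y$ in place of $x$.

Now integrate the identity
$$e^{-yJ(0,u)}-e^{-xJ(0,u)}=(x-y)\int_0^uq(t)\,e^{-xJ(0,t)-yJ(t,u)}\,dt$$
over $u$, take expectations, and shift time by $-t$. The Cauchy–Schwarz inequality yields
$$\Phi(y)-\Phi(x)=(x-y)\,\mathbb E[q(0)\alpha_x\beta_y]\le(x-y)\sqrt{\frac{\Phi(x)\Phi(y)}{xy}}.$$
With $z_1=\sqrt{\Phi(y)/\Phi(x)}$ and $z_2=\sqrt{x/y}$, this reads $z_1-1/z_1\le z_2-1/z_2$. Hence $z_1\le z_2$. ∎

## Appendix F: Proof of Proposition 1

Each periodic pattern below is given a uniform random phase.

*Part (i).* For large $N$, use period $L=N^2$ with one on window of length $\ell=(1-\varepsilon)N/\xi$. The number $Z$ of energy arrivals in a window is Poisson with mean $(1-\varepsilon)N$. The number of successes in the window is at most
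$$\Big\lfloor\frac{N+K+Z}{N+1}\Big\rfloor\le1+(K+Z)\,\mathbf 1\{Z\ge N+2-K\}.$$
By a Chernoff bound, the mean of the last term is exponentially small in $N$. Then (22) gives $\mathbb EA\ge L/2-o(1)$.

Now consider the reference sensor with the fixed rate $x=\nu_k$, and its wait for the next success. The on time in this wait has mean $1/x$. The off time consists of the residual of the current off period, with mean $(L-\ell)^2/(2L)$, plus $L-\ell$ for each window end that is passed.

Let $y$ be the on time before the next window end. The mean number of window ends passed is $\mathbb Ee^{-xy}/(1-e^{-x\ell})$, and $\mathbb Ee^{-xy}\le e^{-x\ell}+1/(xL)$. Therefore $\Phi(x)\le L/2-\ell+O(1)$. Since $\tau_k$ does not depend on $N$, part (i) follows.

*Part (ii).* For $L\ge2$, use period $4L$, with the link on exactly during $[0,2L)$ and $[3L,3L+1)$. We call the first of these the long window. The off interval $[2L,3L)$ gives $\Phi\ge L/8$. Every interval of length $4L$ contains on time at least $2L$, which gives $\Phi\le4L+2\le5L$.

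Realize the reference age $A_1$ through the good ticks, so that $A\ge A_1$ pathwise, and condition on the phase. Suppose that $X(3L)\le0$ and that $[3L,3L+1)$ contains a tick but no arrival. Then $A-A_1\ge L$ throughout $[3L+1,4L)$. Averaging over a period gives
$$\mathbb EA-\Phi\ge e^{-1}(1-e^{-1})\,\frac{L-1}4\,\mathbb P(X(3L)\le0).\tag{23}$$

We bound the last probability in two ways. As in Appendix D, $X$ is dominated by the stationary M/M/1/$K$ queue. This queue is uniform on $\{0,\dots,K\}$, so $\mathbb P(X(3L)\le0)\ge1/(K+1)$.

For the second bound, let $Z(t)$ be the number of arrivals minus the number of ticks in $[2L-t,2L]$, with ticks in long windows counted twice. If $X(2L)\ge1$, consider the last earlier jump of $X$ from $0$ to $1$. Every tick since then has cost at least one unit, and at least two in a long window. Hence $\sup_tZ(t)\ge1$.

The function $\Lambda(t)=\ln\mathbb Ee^{Z(t)/5}$ has slope $e^{1/5}+e^{-2/5}-2<-0.1$ in long windows. Elsewhere its slope is $e^{1/5}+e^{-1/5}-2<0.05$. Going backward from $2L$, the two slopes alternate over intervals of equal length, starting with the negative one. So $\Lambda\le0$. Doob's inequality for the mean-one martingale $e^{Z(t)/5-\Lambda(t)}$ gives
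$$\mathbb P(X(2L)\le0)\ge1-e^{-1/5}.$$

On the event $X(2L)\le0$, the process $X$ is dominated on $[2L,3L]$ by an initially empty M/M/1 queue that is independent of this event. After time $L$, the length of that queue is distributed as the maximum of a symmetric random walk on $[0,L]$. By reflection, the maximum is zero with the probability that the walk ends in $\{-1,0\}$. By the local central limit theorem, this is at least $c_1/\sqrt L$ for an absolute constant $c_1>0$.

Thus $\mathbb P(X(3L)\le0)$ is at least an absolute constant times $\max\{1/K,1/\sqrt L\}$. Inequality (23) and the bounds $L/8\le\Phi\le5L$ prove (ii). ∎

## Appendix G: Proof of Theorem 3

Consider a typical cycle: an off period $V$ followed by an on period $U$. Let $A^-$ be the age at the start of the cycle, and put $A^+=A^-+V$. Measure time from the start of the on period. The cycle formula gives
$$\Big(\frac1\lambda+\mathbb EU\Big)\mathbb EA=\frac1{\lambda^2}+\frac{\mathbb EA^-}\lambda+\mathbb E\int_0^UA(t)\,dt.\tag{24}$$
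In particular, $\mathbb EA^-<\infty$ by Theorem 1.

Imagine that the on period never ends. Let $W$ be its first success time, and let $\tilde A(t)$ be the smaller of $t$ and the time since its last success. Then
$$A(t)=\tilde A(t)+A^+\mathbf 1\{W>t\},\qquad0\le t\le U,\tag{25}$$
and $U$ is independent of $(A^-,V,W,\tilde A)$. We use three estimates, whose constants do not depend on $c$.

1. Since $U$ is at least its first contact time, $\mathbb P(U\le t)\le C_0t^2$ for some $C_0$ and all $t$. Given the past, $cW$ is stochastically at most a sum of $N+1$ exponentials of rate $\xi$ and one of rate $\mu$, all independent. Hence, given the past, $\mathbb P(W>U)=O(c^{-2})$ and $\mathbb E(W-U)^+=O(c^{-3})$.

2. The entries of $(-\mathbf C)^{-1}\mathbf 1$ are $1/\mu+(N+1-e)^+/\xi$, so $a=\boldsymbol\kappa(-\mathbf C)^{-1}\mathbf 1$. State $B$ is reachable from every state under both $\mathbf Q_0$ and $\mathbf Q_1$, so both chains converge exponentially fast. Thus, for some $\delta>0$ and every initial energy $e$,
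$$\mathbb E_e\tilde A(t)=\frac1c\int_0^{ct}\big[e^{\mathbf Q_1(ct-u)}e^{\mathbf Cu}\mathbf 1\big]_e\,du=\frac{a+O(e^{-\delta ct})}c.$$

3. The stationary law of $\mathbf Q_0$ is that of $N$ plus a stationary M/M/1/$K$ queue. By (20), its mass at $N$ is $1-\nu_K/\mu$. After decreasing $\delta$ if necessary, $\mathbb E[W\mid V]=(w+O(e^{-\delta cV}))/c$. Hence $\mathbb E[VW]=w/(c\lambda)+O(c^{-3})$.

By stationarity, $A(U)$ has the law of $A^-$. Evaluating (25) at $t=U$ and using the first two estimates gives
$$\mathbb EA^-=\frac ac+O(c^{-2})\,(1+\mathbb EA^-).$$
Hence $\mathbb EA^-=a/c+O(c^{-2})$. In particular, $\mathbb E[A^-W]=O(c^{-2})$.

Integrating (25) and using all three estimates now gives
$$\mathbb E\int_0^UA(t)\,dt=\frac{a\,\mathbb EU}c+\mathbb E\big[A^+\min\{W,U\}\big]+O(c^{-2})=\frac{a\,\mathbb EU}c+\frac w{c\lambda}+O(c^{-2}).$$
Substituting in (24) and using $1/\lambda+\mathbb EU=1/(\lambda P_{\rm off})$ proves (16). ∎
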